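\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Doppler Window Length and Elevation Design for Motion Recognition in UAV-assisted Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated edge learning (FEEL) with unmanned aerial vehicles (UAVs), equal sensing probabilities keep the aggregation unbiased. Enforcing them gives all UAVs the same elevation angle $\theta$, so every line of sight lies on one cone. We ask how long a spectrogram window must be to distinguish motions from such a cone. We consider bodies of $L$ scattering primitives whose velocities differ by $d$, and a window of $W$ chirps. For $\theta\ge45^\circ$, we show that the critical window is $L/(d\cos\theta)$, up to a factor $O(\log^2 2L)$. Above it, a constant number of frames separates every such pair, with no condition on the spacing of the primitives. Below it, some pairs need a number of frames exponential in $L$. We then show that, for fixed small $d$, the optimal window is exactly $\Theta(L)$ for every finite set of oblique elevations. Thus, hovering at different angles does not change the order. The obstruction is a pair of velocity distributions on finitely many line segments that look identical from finitely many entire cones. Finally, if all UAVs draw their elevations from one continuous distribution, the sensing probabilities remain equal and a window of $O(1/d)$ chirps suffices for every $L$.
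\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, UAV deployment, micro-Doppler spectrogram, restricted projections, resolution limit.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
In federated edge learning (FEEL) with integrated sensing, the devices produce their own training data, for instance micro-Doppler spectrograms of a moving person \cite{Liu}. Tang \emph{et al.} \cite{Tang} mounted these devices on unmanned aerial vehicles (UAVs) and arrived at two deployment rules. The sensing elevation angle should exceed a threshold $\theta_0$, so that the spectrograms are clean. The successful sensing probabilities should be equal, so that no UAV is over-represented at the server. Since that probability increases strictly with the elevation, the second rule gives all UAVs \emph{the same} elevation.

These rules also determine which motions can be told apart. \emph{Firstly, a radar measures only radial velocity.} The body model in \cite{Tang} has $L$ primitives, and a spectrogram column is a blurred one-dimensional projection of their velocities. \emph{Secondly, a common elevation confines the projection directions to a cone.} Distinct continuous velocity distributions can have the same projections on a whole cone, and a body with many primitives can imitate them. \emph{Thirdly, the blur cannot be reduced at will.} It is inversely proportional to the window length $W$ of the short-time Fourier transform (STFT), and the velocities must stay nearly constant over the window. Hence, we ask \emph{how long the window must be for a given deployment to distinguish all substantially different bodies of $L$ primitives}.

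\subsection{Contributions}
We call two bodies $d$-separated if every pairing of their echo power changes the velocity of at least half of that power by at least $d$. Three questions arise: 1) What window separates all such pairs at a common elevation? 2) Does it help to hover at several different elevations? 3) Can the window be shortened while the sensing probabilities stay equal? Our answers are the following.

\begin{itemize}
\item \textbf{Resolution law at a common elevation:}
For $\theta\ge45^\circ$, a constant number of frames suffices if $Wd\cos\theta\ge C_0L\log^2(2L)$, where $C_0$ is an absolute constant. If $Wd\cos\theta\le L/e^2$, at least order $e^{2L}/W^2$ frames are necessary. The worst-case velocity resolution is therefore about $L/(W\cos\theta)$, although a Doppler bin has width of order $1/W$.
\item \textbf{Linear barrier for every static deployment:}
For any finite set of oblique elevations and fixed small $d$, the optimal window is $\Theta(L)$, with no logarithmic gap. For the lower bound, we construct a nonzero signed measure on finitely many segments whose projections vanish on all the cones at once.
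\item \textbf{Removal of the barrier by random elevations:}
If the UAVs share an elevation \emph{distribution} with infinite support, then $W=O(1/d)$ suffices, with a number of frames independent of $L$. This respects both the elevation threshold and the equality of sensing probabilities.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:sensing} relates spectrograms to testing. Section \ref{sec:problem} treats a common elevation and poses the design problem, which Section \ref{sec:min} solves in order of magnitude. Section \ref{sec:num} gives an example, and Section \ref{sec:conclusion} closes the paper. The main proofs are in the appendices.

\section{Related Works}\label{sec:related}
The dependence of micro-Doppler signatures on the look direction is classical \cite{Chen}. In FEEL, the works \cite{Liu,Tang} measured sensing quality by the similarity of a spectrogram to a reference image. The equal-probability constraint of \cite{Tang} also appears in later UAV-assisted designs \cite{LiuChe}.

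In tomography, finitely many exact projections in general position determine a measure with finitely many atoms \cite{Heppes}. For general measures, directions on an algebraic cone do not suffice \cite{CFR}. The stability of the Cram\'er--Wold theorem for general measures was recently studied for all directions in \cite{NWS} and for restricted directions in \cite{Restricted}. For $L$ atoms, the quantitative results we know are quadratic in $L$. Dossal \emph{et al.} \cite{DDP}, the closest study, recovered point sources from Fourier samples on a few radial lines. Their bandwidth is inversely proportional to the smallest gap between projected atoms, and is of order $L^2$ for randomly placed atoms. Comparisons of Wasserstein and sliced Wasserstein distances between $L$-point sets also lose a quadratic factor \cite{CCO,Dym}. These works seek exact recovery or bi-Lipschitz bounds, which ask for more than testing does.

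Projections onto the lines of a cone are governed by tangencies between circle-like curves \cite{Wolff,KOV}. Pramanik \emph{et al.} \cite{PYZ} counted such tangencies through the lens bound of Marcus and Tardos \cite{MT}, which Janzer \emph{et al.} \cite{JJMT} later sharpened. We borrow from this literature the conversion of tangencies into lenses and the use of random sampling. Its projection theorems concern the dimension of a single set, whereas we compare two arbitrary weighted point sets. Our lower bounds use moment matching by Gauss quadrature, as in \cite{WY}, and products of differences, as in discrete tomography \cite{MPS}.

\emph{We are not aware of an earlier result that locates the bandwidth at which $L$-atom measures become stably distinguishable from one cone, or from finitely many cones.}

\section{System Model}\label{sec:model}

\subsection{Deployment Model}
A UAV at elevation $\theta\in(0,\pi/2]$ and azimuth $\varphi$ sees its target along
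\begin{equation}
\bs n(\theta,\varphi)=(\cos\theta\cos\varphi,\ \cos\theta\sin\varphi,\ \sin\theta).
\end{equation}
As in \cite{Tang}, sensing succeeds with a probability $q(\theta)>0$ that is strictly increasing in $\theta$. We describe a deployment by the distribution $P$ of the elevation of a successfully sensed frame. For $K$ hovering UAVs, $P$ has at most $K$ atoms. Under the equal-probability rule, $P$ is a point mass $\delta_\theta$.

\subsection{UAV-target Sensing Model}
Let $f_c$ be the carrier frequency, $T_p$ the chirp duration, and $c$ the speed of light. We multiply velocities by $4\pi f_cT_p/c$, so that a primitive with velocity $\bs v$ advances the echo phase by $\bs n\cdot\bs v$ per chirp. Velocities lie in the closed unit ball $\mathbb B\subset\mathbb R^3$, which excludes aliasing. A \emph{body} is a probability measure $\mu=\sum_l G_l\delta_{\bs v_l}$ on $\mathbb B$, where $G_l$ is the share of echo power of primitive $l$. Let $\mc M_L$ be the set of bodies with at most $L$ atoms. We specialize the primitive-based echo of \cite{Tang} by two assumptions.

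\begin{assumption}\label{as:echo}
(Fluctuating far-field primitives). The body occupies one range cell, and its velocities are constant over a window of $W$ chirps. The samples in the window are
\begin{equation}
y_w=\sum_l a_l\,e^{\jmath w\,\bs n\cdot\bs v_l}+z_w,\qquad w=0,\dots,W-1,
\end{equation}
where $a_l\sim\mc{CN}(0,G_l)$ and $z_w\sim\mc{CN}(0,\sigma^2)$ are all independent. The noise level $\sigma$ is a known function of $\theta$, with $0<\sigma_0\le\sigma\le\sigma_1$.
\end{assumption}

\begin{assumption}\label{as:look}
(Known look direction). A frame is a triple $(\theta,\varphi,\mathbf y)$, where $\theta\sim P$, and $\varphi$ is uniform and independent of $\theta$. Different frames are independent.
\end{assumption}

Thus, the learner is given every azimuth. Our lower bounds hold for each direction separately, so they remain valid if the azimuth is fixed or unknown. Write $\hat\mu(\bs\xi)=\int e^{\jmath\bs\xi\cdot\bs v}d\mu(\bs v)$. Given $\bs n$, the vector $\mathbf y$ is circular Gaussian with covariance
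\begin{equation}\label{eq:cov}
[\bs\Sigma_\mu]_{w,w'}=\hat\mu\big((w-w')\bs n\big)+\sigma^2\mathbf 1\{w=w'\}.
\end{equation}

\subsection{Recognition Cost}
For $0<d\le1$, two bodies $\mu,\nu$ are \emph{$d$-separated} if every coupling $(\bs V,\bs V')$ of them satisfies $\Pr(\|\bs V-\bs V'\|\ge d)\ge1/2$. Their Wasserstein distance then satisfies $\mc W_1(\mu,\nu)\ge d/2$.

We say that $N$ frames \emph{distinguish} $\mu$ and $\nu$ if some test between them has both error probabilities at most $1/4$. Let $N^*(L,W,d;P)$ be the least $N$ that distinguishes every $d$-separated pair in $\mc M_L$. The test may use the raw samples and may depend on the pair. Hence, a lower bound on $N^*$ applies to every classifier, however long it has been trained.

Throughout, $C$ denotes an absolute constant that may change from line to line, and logarithms are natural unless a base is shown.

\section{Sensing Analysis}\label{sec:sensing}
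One spectrogram column is $I(\omega)=\frac1{2\pi W}|\sum_w y_we^{-\jmath w\omega}|^2$, where $\omega\in[-\pi,\pi]$. Given $\bs n$, its mean is $S_\mu(\omega;\bs n)+\sigma^2/(2\pi)$, where
\begin{equation}
S_\mu(\omega;\bs n)=\int F_W(\omega-\bs n\cdot\bs v)\,d\mu(\bs v),\qquad F_W(x)=\frac{\sin^2(Wx/2)}{2\pi W\sin^2(x/2)}.
\end{equation}
The Fej\'er kernel $F_W$ is a probability density on the circle. We define the \emph{spectrogram gap}
\begin{equation}
D(\mu,\nu)=\E_{\bs n}\left[\frac12\int_{-\pi}^{\pi}|S_\mu(\omega;\bs n)-S_\nu(\omega;\bs n)|\,d\omega\right].
\end{equation}

\begin{lemma}\label{lem:test}
If $D=D(\mu,\nu)>0$, then any $N\ge32(1+\sigma_1^2)^2/D^2$ frames distinguish $\mu$ and $\nu$.
\end{lemma}
\begin{proof}
Let $Z$ be the integral of $I$ over $\{\omega:S_\mu(\omega;\bs n)>S_\nu(\omega;\bs n)\}$. Its means under $\mu$ and $\nu$ differ by $D$. Parseval's identity gives $0\le Z\le\|\mathbf y\|^2/W$, so $\E Z^2\le\max_w\E|y_w|^4\le2(1+\sigma_1^2)^2$. Compare the average of $Z$ over $N$ frames with the midpoint of the two means. By Chebyshev's inequality, each error probability is at most $8(1+\sigma_1^2)^2/(ND^2)$.
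\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that, for every look direction $\bs n$ of the deployment, the laws of $\bs n\cdot\bs v$ under $\mu$ and $\nu$ are supported in $[-b,b]$ and have equal moments of all orders below $k$. If $N$ frames distinguish $\mu$ and $\nu$, then
\begin{equation}
N\ge\frac{\sigma_0^4}{8W^2}\left(\frac{k}{eWb}\right)^{2k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cov} and Taylor's theorem, each entry of $\bs\Delta=\bs\Sigma_\mu-\bs\Sigma_\nu$ has modulus at most $2(Wb)^k/k!\le2(eWb/k)^k$. Given $\bs n$, the two Kullback--Leibler divergences between the laws of $\mathbf y$ add up to
\begin{equation*}
\operatorname{tr}\big(\bs\Sigma_\nu^{-1}\bs\Delta\bs\Sigma_\mu^{-1}\bs\Delta\big)\le\frac{\|\bs\Delta\|_F^2}{\sigma_0^4}\le\frac{4W^2}{\sigma_0^4}\left(\frac{eWb}{k}\right)^{2k}.
\end{equation*}
A successful test requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence of $N$ frames must then be at least $1/2$.
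\end{proof}

Next, we describe what a small gap means for the primitives. Let $\mu=\sum_iG_i\delta_{\bs v_i}$ and $\nu=\sum_jG'_j\delta_{\bs v'_j}$. An \emph{$r$-matching} is a measurable family $\gamma_{ij}(\bs n)\ge0$ such that
\begin{equation}
\sum_j\gamma_{ij}\le G_i,\qquad\sum_i\gamma_{ij}\le G'_j,\qquad\gamma_{ij}(\bs n)=0\ \text{ if }\ |\bs n\cdot(\bs v_i-\bs v'_j)|>r.
\end{equation}
It pairs primitives with nearly equal Doppler shifts, and the pairing may change with $\bs n$.

\begin{lemma}\label{lem:match}
For each $r>0$, there is an $r$-matching with $\E_{\bs n}\sum_{i,j}\gamma_{ij}\ge1-D(\mu,\nu)-\frac{4\pi}{Wr}$.
\end{lemma}
\begin{proof}
Fix $\bs n$. Then $S_\mu$ is the density of $X=\bs n\cdot\bs V+U$ modulo $2\pi$, where $\bs V\sim\mu$ and $U\sim F_W$ are independent. Define $X',\bs V',U'$ likewise for $\nu$. Couple $X$ and $X'$ maximally, and draw $(\bs V,U)$ and $(\bs V',U')$ from their conditional laws. Since $F_W(x)\le\pi/(2Wx^2)$ on $[-\pi,\pi]$, we have $\Pr(|U|>r/2)\le2\pi/(Wr)$.

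If $X=X'$ and $|U|,|U'|\le r/2$, the two projections are within $r$ on the circle. They are then within $r$ on the line, because they differ by at most $2<\pi$. The law of $(\bs V,\bs V')$ restricted to this event is a feasible matrix $(\gamma_{ij})$, and its mass has the required average. The feasible set takes finitely many forms as $\bs n$ varies. Choosing a matrix of largest mass for each form gives a measurable family.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
We first determine the cost of a common elevation. We then treat the elevation distribution as a design variable.

\subsection{Theoretical Results}
The key fact is that distant primitives cannot stay matched over many azimuths unless there are many of them.

\begin{proposition}\label{prop:far}
Let $P=\delta_\theta$ with $\pi/4\le\theta<\pi/2$. Every $r$-matching between two bodies in $\mc M_L$ satisfies
\begin{equation}\label{eq:far}
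\E_{\bs n}\sum_{\|\bs v_i-\bs v'_j\|\ge d}\gamma_{ij}\le C\sqrt{\frac{Lr}{d\cos\theta}}\,\log(2L).
\end{equation}
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:far}.
\end{proof}

\begin{theorem}\label{thm:one}
There is an absolute constant $C_0$ such that the following hold for all $L,W\ge1$, $0<d\le1$, and $\pi/4\le\theta<\pi/2$.
\begin{enumerate}
\item[(a)] If $Wd\cos\theta\ge C_0L\log^2(2L)$, then $N^*(L,W,d;\delta_\theta)\le\lceil512(1+\sigma_1^2)^2\rceil$.
\item[(b)] In all cases,
\begin{equation}\label{eq:lower}
N^*(L,W,d;\delta_\theta)\ge\frac{\sigma_0^4}{8W^2}\left(\frac{L}{eWd\cos\theta}\right)^{2L}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mu,\nu$ be $d$-separated. Lemma \ref{lem:match} with $r=32\pi/W$ gives a matching of mean mass at least $7/8-D$. For each $\bs n$, the matching extends to a coupling of $\mu$ and $\nu$, so its mass on pairs closer than $d$ is at most $1/2$. By Proposition \ref{prop:far}, its mean mass on the other pairs is at most $1/8$ if $C_0$ is large. Thus $D\ge1/4$, and Lemma \ref{lem:test} applies.

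(b) Put $\beta_l=2\pi l/L$. Let $\mu$ and $\nu$ give weight $1/L$ to each of
\begin{equation}\label{eq:pair}
\bs v_l=(d\cos\beta_l,\ d\sin\beta_l,\ 0)\quad\text{and}\quad\bs v'_l=(0,\ 0,\ d\cot\theta\cos\beta_l),\qquad l=1,\dots,L,
\end{equation}
respectively. Their supports lie in $\mathbb B$ and are at least $d$ apart. The projections are $d\cos\theta\cos(\beta_l-\varphi)$ and $d\cos\theta\cos\beta_l$. For $s<L$, the average of $\cos^s$ over $L$ equally spaced angles equals its mean over the circle, so it does not depend on $\varphi$. Apply Lemma \ref{lem:hard} with $k=L$ and $b=d\cos\theta$.
\end{proof}

\begin{remark}
\textbf{A higher elevation can require a longer window.}
\emph{Moving toward the target improves the signal-to-noise ratio, which enters \eqref{eq:lower} only through the factor $\sigma_0^4$. It also reduces $\cos\theta$, which enters with exponent $2L$. Hence, a lower limit on the elevation cannot by itself guarantee recognition.}
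\end{remark}

\begin{remark}
\textbf{Treating the pairs separately loses a factor $L$.}
\emph{Two Doppler shifts, viewed as functions of $\varphi$, can be tangent. For fixed $d$ and $\theta$, they then stay within $r$ on an arc of length of order $\sqrt r$. Summing over pairs bounds \eqref{eq:far} by $O(L\sqrt r)$, which calls for a window of order $L^2$. Proposition \ref{prop:far} uses the fact that the tangencies of different pairs constrain one another.}
\end{remark}

\subsection{Problem Formulation}
Given a deployment $P$ and a budget of $N$ frames per decision, we seek the shortest window:
\begin{equation}
\textbf{P1:}\qquad W^*=\min_{W\in\mathbb Z^+}\ W\qquad\text{s.t.}\quad N^*(L,W,d;P)\le N.
\end{equation}
Since a test may discard samples, $N^*$ is nonincreasing in $W$. If $P=\delta_{\pi/2}$, horizontal velocities are invisible and \textbf{P1} is infeasible. We exclude this case from now on.

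\section{Window Length Minimization}\label{sec:min}
The growth of $W^*$ with $L$ turns out to depend only on whether the support of $P$ is finite.

\subsection{Window Length with Fixed Elevations}
The pair \eqref{eq:pair} discretizes a classical coincidence: a uniform ring projects to an arcsine law, which can also be placed on the vertical axis. The coincidence holds at one elevation only. On $m$ cones, matching the projected moments below order $k$ imposes about $mk^2$ linear conditions. A dimension count would therefore produce hard pairs with order $k^2$ primitives, and hence only a lower bound of order $\sqrt L$ on $W^*$. The next proposition shows that $O(k)$ primitives are enough.

\begin{proposition}\label{prop:ghost}
For every finite set $\mc T\subset(0,\pi/2]$, there is a nonzero finite real linear combination $\lambda$ of uniform measures on line segments in $\mathbb R^3$ whose projection on $\bs n(\theta,\varphi)$ is zero for all $\theta\in\mc T$ and all $\varphi$.
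\end{proposition}

\begin{theorem}\label{thm:static}
Let $P\ne\delta_{\pi/2}$ have finite support.
\begin{enumerate}
\item[(a)] There are $J,R\ge1$, depending only on the support of $P$, such that
\begin{equation}
N^*(L,W,d;P)\ge\frac{\sigma_0^4}{8W^2}\,e^{2L/J}\qquad\text{if}\quad d\le\frac1R,\quad L\ge J,\quad Wd\le\frac{L}{e^2RJ}.
\end{equation}
\item[(b)] For every $d\in(0,1]$, there is $C_{d,P}$ such that $N^*(L,W,d;P)\le C_{d,P}(1+\sigma_1^2)^2$ whenever $W\ge C_{d,P}L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:ghost} and both parts are proved in Appendix \ref{app:static}.
\end{proof}

\subsection{Window Length with Random Elevations}
Now let every UAV draw its elevation in each round, independently, from one density $p$ on $[\theta_0,\pi/2]$. The sensing outcomes are independent and have the common success probability $\int q(\theta)p(\theta)\,d\theta$. By symmetry, averaging over the successful UAVs gives each of them expected weight $1/K$, conditionally on at least one success. The distribution $P$ has density proportional to $qp$, so its support is infinite.

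\begin{theorem}\label{thm:random}
There is an absolute constant $C_1$ with the following property. If $P$ has infinite support and $d\in(0,1]$, there is $C_{d,P}$ such that $N^*(L,W,d;P)\le C_{d,P}(1+\sigma_1^2)^2$ for all $W\ge C_1/d$ and all $L$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:random}.
\end{proof}

\subsection{Optimal Order of the Window Length}
\begin{corollary}\label{cor}
Fix $\sigma_0,\sigma_1$, a deployment $P\ne\delta_{\pi/2}$, and a sufficiently small $d>0$. There is $N_0$ such that, for any budgets $N=N(L)$ with $N\ge N_0$ and $\log N=o(L)$, as $L\to\infty$,
\begin{equation}
W^*=\begin{cases}\Theta(L),&\text{if $P$ has finite support},\\ O(1/d),&\text{if $P$ has infinite support}.\end{cases}
\end{equation}
For $P=\delta_\theta$ with $\pi/4\le\theta<\pi/2$, this holds for every $d\in(0,1]$.
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:static}(b) and \ref{thm:random}. For finite support, take $W=\lfloor\eta L\rfloor$ with a small constant $\eta>0$. By Theorem \ref{thm:static}(a), or Theorem \ref{thm:one}(b) for a common elevation, $N^*$ grows exponentially in $L$ and eventually exceeds $N$. Monotonicity in $W$ gives $W^*>\lfloor\eta L\rfloor$.
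\end{proof}

\begin{remark}
\textbf{Scope of the constants.}
\emph{The constants $C_{d,P}$ come from compactness arguments and may be very large, especially for a narrow range of elevations. Theorem \ref{thm:one} is uniform in $d$ and $\theta$, but leaves a factor $\log^2(2L)$ between its two parts. The flight time needed to change elevation is not included in \textbf{P1}.}
\end{remark}

\section{Numerical Example}\label{sec:num}
We evaluate the bound \eqref{eq:lower}; no simulation is involved. Take $f_c=60$ GHz and $T_p=10\ \mu$s from \cite{Tang}, together with $W=1024$ and $\sigma_0=1$. A Doppler bin is then $0.24$ m/s wide. A velocity separation of $2$ m/s, or about eight bins, corresponds to $d\approx0.0503$.

At the threshold $\theta=70^\circ$ used in \cite{Tang}, the pair \eqref{eq:pair} with $L=64$ needs at least $1.7\times10^9$ frames, which is about $200$ days of sensing. At $\theta=80^\circ$, the pair with $L=40$ needs more than $10^{10}$ frames. In each pair, one body moves only horizontally and the other only vertically. These are synthetic worst cases, and a given family of human gaits may be much easier to recognize.

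\section{Conclusion}\label{sec:conclusion}
We studied how UAV deployment limits the motions that a FEEL system can learn to distinguish. At a common elevation $\theta\ge45^\circ$, the critical STFT window is $L/(d\cos\theta)$ up to a squared logarithm. For fixed small $d$, the optimal window is exactly linear in $L$ for every finite set of oblique elevations. Equalizing the distribution of the elevation across UAVs preserves unbiased aggregation and removes the dependence on $L$. Our upper bounds use a known look direction, and their extension to unknown target headings remains open.

\appendices

\section{Proof of Proposition \ref{prop:far}}\label{app:far}
We use one external result. A family of \emph{pseudo-circles} consists of simple closed plane curves, any two of which meet at most twice and cross properly wherever they meet.

\begin{lemma}[{\cite[Corollary 1.11]{JJMT}}]\label{lem:cut}
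Any $X$ pseudo-circles can be cut into at most $CX^{3/2}$ arcs, any two of which meet at most once.
\end{lemma}

We call a function $b_0+b_1\cos\varphi+b_2\sin\varphi$ a sinusoid. Two distinct sinusoids agree at no more than two angles. Hence, distinct and pairwise non-tangent sinusoids become pseudo-circles when we add a large common constant and draw them in polar coordinates.

\subsection{Reduction to One Amplitude}
Put $A_0=d\cos\theta/4$. We may assume $Lr\le A_0$, since the left side of \eqref{eq:far} is at most $1$.

Split each atom of weight $G$ into $\lceil LG\rceil$ equal copies, and divide $\gamma_{ij}$ equally among the corresponding pairs of copies. Each body now has at most $2L$ atoms, and
\begin{equation}\label{eq:rows}
\sum_j\gamma_{ij}(\varphi)\le\frac1L,\qquad\sum_i\gamma_{ij}(\varphi)\le\frac1L.
\end{equation}
We call the sinusoids $\varphi\mapsto\bs n\cdot\bs v_i$ red and the sinusoids $\varphi\mapsto\bs n\cdot\bs v'_j$ blue. With $\bs u=\bs v_i-\bs v'_j$, their difference is
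\begin{equation}
g_{ij}(\varphi)=u_3\sin\theta+A_{ij}\cos(\varphi-c_{ij}),\qquad A_{ij}=\cos\theta\sqrt{u_1^2+u_2^2},
\end{equation}
for some angle $c_{ij}$. If $\gamma_{ij}$ is not identically zero, then $|u_3|\sin\theta\le A_{ij}+r$. Since $\sin\theta\ge\cos\theta$, this gives $\|\bs u\|\cos\theta\le2A_{ij}+r$. Thus, every pair that contributes to \eqref{eq:far} has $A_{ij}\ge A_0$.

Fix $A=2^sA_0$ with an integer $s\ge0$, and consider only pairs with $A\le A_{ij}<2A$. We will prove that
\begin{equation}\label{eq:class}
\sum_{i,j}\int_0^{2\pi}\gamma_{ij}\,d\varphi\le C\epsilon\log(2L),\qquad\epsilon=\sqrt{Lr/A}.
\end{equation}
Summing the geometric series over $s$ then gives \eqref{eq:far}. The left side of \eqref{eq:class} is at most $2\pi$, so we may assume $\epsilon\le1/4$.

\subsection{Bound Away from the Critical Points}
The angles at distance more than $t$ from both critical points of $g_{ij}$ form at most two arcs. On each arc, $g_{ij}$ is monotone and $|g'_{ij}|\ge2At/\pi$. Therefore,
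\begin{equation}\label{eq:length}
\big|\{\varphi:\ |g_{ij}(\varphi)|\le r,\ \operatorname{dist}(\varphi,\{c_{ij},c_{ij}+\pi\})>t\}\big|\le\frac{2\pi r}{At}.
\end{equation}
Let $\ell_h=2^h\sqrt{r/A}$ for $h=0,\dots,H$, where $H=\lceil\frac12\log_2L\rceil$. Then $\epsilon\le\ell_H\le2\epsilon\le1/2$. There are at most $4L^2$ pairs, and $\gamma_{ij}\le1/L$. By \eqref{eq:length}, the angles farther than $\ell_H$ from the critical points contribute at most $8\pi Lr/(A\epsilon)=8\pi\epsilon$ to \eqref{eq:class}.

\subsection{Bound Near the Critical Points}
Exchanging the two colors turns minima into maxima, so it suffices to treat the maxima $c_{ij}$. Fix $h$, and put
\begin{equation}
\ell=\ell_h,\qquad\rho=\frac{r}{A\ell^2}=4^{-h}.
\end{equation}
Let $T_{ij}$ be the set of angles whose distance from $c_{ij}$ lies in $(\ell/2,\ell]$ if $h\ge1$, or in $[0,\ell]$ if $h=0$. Define $m_{ij}=\int_{T_{ij}}\gamma_{ij}\,d\varphi$ and $M=\sum_{i,j}m_{ij}$. Since there are $H+1$ values of $h$, \eqref{eq:class} follows once we show that $M\le C\epsilon$. From \eqref{eq:length} with $t=\ell/2$, or directly if $h=0$,
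\begin{equation}\label{eq:mij}
m_{ij}\le4\pi\rho\ell/L.
\end{equation}

\subsubsection{Construction of lenses}
If $m_{ij}>0$, then $|g_{ij}|\le r$ somewhere within distance $\ell$ of $c_{ij}$. Hence $|g_{ij}(c_{ij})|\le r+A_{ij}\ell^2/2\le2A\ell^2$. Raise all red curves by $3A\ell^2$. Using $6\ell<\pi$ and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, the new difference $\tilde g_{ij}$ satisfies
\begin{equation}
\tilde g_{ij}(c_{ij})\ge A\ell^2>0,\qquad\tilde g_{ij}(c_{ij}\pm6\ell)\le\left(5-\frac{72}{\pi^2}\right)A\ell^2<0.
\end{equation}
Perturb the coefficients so that all curves are distinct and pairwise non-tangent, while keeping these strict signs. Each pair with $m_{ij}>0$ now crosses twice over the arc $I_{ij}=(c_{ij}-6\ell,c_{ij}+6\ell)$. The two pieces of curve over $I_{ij}$ between these crossings form the \emph{lens} of the pair.

Two distinct pairs \emph{conflict} if they share a curve and their arcs $I_{ij}$ intersect. In any cutting as in Lemma \ref{lem:cut}, each lens must contain a cut on one of its two sides. Non-conflicting lenses need different cuts. Therefore, among any $X$ of the curves, a family of mutually non-conflicting pairs has size at most
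\begin{equation}\label{eq:pack}
CX^{3/2}\,\mathbf 1\{X\ge2\}.
\end{equation}

\subsubsection{Random selection}
Keep each curve with probability $\rho$, and mark each pair with probability
\begin{equation}
x_{ij}=\frac{Lm_{ij}}{104\rho\ell},
\end{equation}
all independently. By \eqref{eq:mij}, $x_{ij}<1$. A pair is \emph{live} if it is marked and both of its curves are kept. This has probability $\rho^2x_{ij}$.

If $(i,j')$ conflicts with $(i,j)$, then $T_{ij'}$ lies within distance $13\ell$ of $c_{ij}$. By \eqref{eq:rows}, the sum of $m_{ij'}$ over these pairs is at most $26\ell/L$. The same holds for the conflicting pairs $(i',j)$. Given that $(i,j)$ is live, a conflicting pair is live with probability $\rho$ times its marking probability. The conditional expected number of live conflicting pairs is thus at most
\begin{equation*}
\frac{L}{104\ell}\cdot\frac{52\ell}{L}=\frac12.
\end{equation*}
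By Markov's inequality, the expected number of live pairs with no live conflicting pair is at least
\begin{equation}\label{eq:live}
\frac12\sum_{i,j}\rho^2x_{ij}=\frac{\rho LM}{208\ell}.
\end{equation}
These pairs are mutually non-conflicting. The number $X$ of kept curves is binomial with at most $4L$ trials. Since $X^2\le2X(X-1)$ for $X\ge2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:binom}
\E\big[X^{3/2}\mathbf 1\{X\ge2\}\big]\le\big(\E[X]\cdot2\E[X(X-1)]\big)^{1/2}\le\sqrt2\,(4L\rho)^{3/2}.
\end{equation}
Combining \eqref{eq:pack}, \eqref{eq:live}, and \eqref{eq:binom} yields $M\le C\ell\sqrt{L\rho}=C\epsilon$. This proves Proposition \ref{prop:far}.

\begin{remark}
\textbf{Origin of the logarithm.}
\emph{The exponent $3/2$ makes all $H+1$ layers contribute equally. With an exponent $b\in(1,3/2)$, the same argument gives $M\le C\epsilon(\ell/\epsilon)^{3-2b}$, which is summable over the layers. Substituting $t=\tan(\varphi/2)$ and multiplying by $1+t^2$ turns sinusoids into parabolas. Hence, any power saving in the cutting bound for parabolas removes the logarithm from Theorem \ref{thm:one}(a). Improved cutting bounds for parabolas are the subject of the recent preprint \cite{Cutting}, on which none of our theorems relies.}
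\end{remark}

\section{Proof of Proposition \ref{prop:ghost} and Theorem \ref{thm:static}}\label{app:static}

\subsection{Proof of Proposition \ref{prop:ghost}}
Let $\theta_1,\dots,\theta_m$ be the elements of $\mc T$ below $\pi/2$. Enlarging $\mc T$ if necessary, assume $m\ge1$. We first find a nonempty finite set $\mc U$ of pairwise non-parallel vectors, and nonzero reals $c_{\bs u}$, such that
\begin{equation}\label{eq:Q}
Q(\bs\xi)=\sum_{\bs u\in\mc U}\frac{c_{\bs u}}{\bs\xi\cdot\bs u}
\end{equation}
vanishes at every $\bs n(\theta_i,\varphi)$ at which it is defined.

Choose distinct $p_0,\dots,p_m\in(0,\min_i\cot\theta_i)$, and define
\begin{equation}
\alpha_{ij}=\arccos(p_j\tan\theta_i)\in(0,\pi/2),\qquad\bs u_{j,\beta}=(\cos\beta,\ \sin\beta,\ -p_j).
\end{equation}
Different pairs $(j,\beta\bmod2\pi)$ give non-parallel vectors. We have $\bs n(\theta_i,\varphi)\cdot\bs u_{j,\beta}=\cos\theta_i\,[\cos(\varphi-\beta)-\cos\alpha_{ij}]$, and therefore
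\begin{equation}\label{eq:cot}
\frac1{\bs n(\theta_i,\varphi)\cdot\bs u_{j,\beta}}=\frac{1}{2\cos\theta_i\sin\alpha_{ij}}\left[\cot\frac{\varphi-\beta+\alpha_{ij}}2-\cot\frac{\varphi-\beta-\alpha_{ij}}2\right].
\end{equation}

We now use a F{\o}lner-type count. Let $\mc A_t$ be the set of angles $\sum_{i,j}k_{ij}\alpha_{ij}$ modulo $2\pi$, with integers $|k_{ij}|\le t$. Since $|\mc A_t|\le(2t+1)^{m(m+1)}$ grows only polynomially, some $t$ satisfies
\begin{equation}\label{eq:folner}
m|\mc A_{t+1}|<(m+1)|\mc A_t|.
\end{equation}
For $0\le j\le m$ and $\beta\in\mc A_t$, regard \eqref{eq:cot} as a function of the pair $(i,\varphi)$, defined off finitely many points. These $(m+1)|\mc A_t|$ functions lie in the span of the $m|\mc A_{t+1}|$ functions
\begin{equation*}
(i,\varphi)\mapsto\mathbf 1\{i=i'\}\cot\frac{\varphi-\beta'}2,\qquad1\le i'\le m,\quad\beta'\in\mc A_{t+1}.
\end{equation*}
By \eqref{eq:folner}, they are linearly dependent. The nonzero terms of a dependence give \eqref{eq:Q}. The function $Q$ is not identically zero on $\mathbb R^3$, because its terms have poles on distinct planes.

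Let $U_{\bs u}$ be the uniform probability measure on the segment $[\bs0,\bs u]$. Its transform is $(e^{\jmath\bs\xi\cdot\bs u}-1)/(\jmath\bs\xi\cdot\bs u)$. With products of measures denoting convolutions, set
\begin{equation}
\lambda=\big(\delta_{(1,0,0)}-\delta_{\bs0}\big)*\sum_{\bs u\in\mc U}c_{\bs u}\,U_{\bs u}*\prod_{\bs u'\in\mc U\setminus\{\bs u\}}(\delta_{\bs u'}-\delta_{\bs0}).
\end{equation}
This is a finite combination of uniform measures on segments, and
\begin{equation}
\hat\lambda(\bs\xi)=-\jmath\,Q(\bs\xi)\,(e^{\jmath\xi_1}-1)\prod_{\bs u\in\mc U}(e^{\jmath\bs\xi\cdot\bs u}-1).
\end{equation}
Hence $\lambda\ne0$. By the homogeneity of $Q$ and the continuity of $\hat\lambda$, we have $\hat\lambda(\tau\bs n(\theta_i,\varphi))=0$ for all real $\tau$, all $i$, and all $\varphi$. The factor $e^{\jmath\xi_1}-1$ gives the same conclusion for $\theta=\pi/2$. Since $\tau\mapsto\hat\lambda(\tau\bs n)$ is the transform of the projection on $\bs n$, these projections vanish.

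\subsection{Proof of Theorem \ref{thm:static}(a)}
Take $\lambda$ from Proposition \ref{prop:ghost} for the support of $P$. Subdivide its segments at all endpoints and crossing points, merge coinciding pieces, and discard pieces of zero density. The remaining segments carry nonzero constant densities and meet only at common endpoints. The total mass of $\lambda$ is zero, so we can normalize it as $\lambda=\lambda_+-\lambda_-$, where $\lambda_+$ and $\lambda_-$ are probability measures on the positive and negative segments.

Cut each positive segment into its first quarter, middle half, and last quarter. Let $J$ be the resulting total number of segments of both signs. The closed middle halves carry half of $\lambda_+$ and have positive distance from the support of $\lambda_-$. Dilate the configuration so that this distance is $d$. It then lies in the ball of radius $Rd$ about the origin, for some $R\ge1$ independent of $d$. The projections of $\lambda_+$ and $\lambda_-$ still agree in every look direction.

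On each segment, replace the uniform measure by the Gauss--Legendre rule of the same mass with $\lfloor L/J\rfloor$ nodes. This rule has positive weights, has its nodes on the segment, and is exact for polynomials of degree below $k=2\lfloor L/J\rfloor\ge L/J$. If $Rd\le1$, we obtain bodies $\mu,\nu\in\mc M_L$. They are $d$-separated, since half of $\mu$ lies at distance at least $d$ from the support of $\nu$. Their projected moments agree below order $k$. Apply Lemma \ref{lem:hard} with $b=Rd$, and note that $k/(eWRd)\ge e$.

\subsection{Proof of Theorem \ref{thm:static}(b)}
By Lemma \ref{lem:test}, it suffices to find an integer $s$ such that $D\ge1/s$ for all $d$-separated pairs in $\mc M_L$ whenever $W\ge sL$. Suppose there is none. Then there are $d$-separated $\mu_s,\nu_s\in\mc M_{L_s}$ and windows $W_s\ge sL_s$ whose gaps tend to zero. Fix an atom $\theta<\pi/2$ of $P$. The gaps computed at this elevation alone also tend to zero, and we work at this elevation from now on.

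Put $r_s=(L_sW_s)^{-1/2}$, so that $W_sr_s\to\infty$ and $L_sr_s\to0$. Lemma \ref{lem:match} gives $r_s$-matchings whose mean masses $M_s$ tend to $1$. We claim that they also match the velocity components along $\bs n'=\partial\bs n/\partial\varphi$. The sinusoid $g_{ij}=\bs n\cdot(\bs v_i-\bs v'_j)$ is monotone on two arcs that cover the circle, so $\int|g'_{ij}|\mathbf 1\{|g_{ij}|\le r_s\}\,d\varphi\le4r_s$. Since $\gamma_{ij}\le G_i$,
\begin{equation}
\E_\varphi\sum_{i,j}\gamma_{ij}\,|\bs n'\cdot(\bs v_i-\bs v'_j)|\le\frac{4r_s}{2\pi}\sum_{i,j}G_i\le L_sr_s.
\end{equation}
Consequently, for any fixed reals $a$ and $b$,
\begin{equation}\label{eq:planes}
\E_\varphi\big|(\hat\mu_s-\hat\nu_s)(a\bs n+b\bs n')\big|\le2(1-M_s)+|a|r_s+|b|L_sr_s\longrightarrow0.
\end{equation}

Pass to a subsequence along which $\mu_s\to\mu$ and $\nu_s\to\nu$ weakly. Since $\mathbb B$ is compact, $\mc W_1(\mu,\nu)\ge d/2$. By \eqref{eq:planes}, bounded convergence, and continuity, $\hat\mu=\hat\nu$ at $a\bs n+b\bs n'$ for all $a,b,\varphi$. These points cover the open set $\{\xi_1^2+\xi_2^2>\xi_3^2\cot^2\theta\}$. Transforms of compactly supported measures are real-analytic, so $\mu=\nu$. This is a contradiction.

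\section{Proof of Theorem \ref{thm:random}}\label{app:random}

\begin{lemma}\label{lem:spheres}
Let $T\ge1$ be an integer, and let $\mu,\nu$ be probability measures on $\mathbb B$. If $\hat\mu(\tau\bs n)=\hat\nu(\tau\bs n)$ for all unit vectors $\bs n$ and all integers $1\le\tau\le T$, then $\mc W_1(\mu,\nu)\le C/T$.
\end{lemma}
\begin{proof}
The hypothesis extends to all integers $|\tau|\le T$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. The $\tau$-th Fourier coefficient of $\chi(x)e^{\jmath ax}$ has modulus at most $C(1+|\tau-a|)^{-5}$. For $|a|\le T/2$, these moduli sum to at most $CT^{-4}$ over $|\tau|>T$. Put $x=\bs n\cdot\bs v$ and integrate the Fourier series against $\mu-\nu$. This gives
\begin{equation}\label{eq:ball}
|\hat\mu(\bs\xi)-\hat\nu(\bs\xi)|\le CT^{-4}\qquad\text{for }\|\bs\xi\|\le T/2.
\end{equation}

Let $f$ be $1$-Lipschitz on $\mathbb B$ with $f(\bs0)=0$. Extend it to a $1$-Lipschitz function on $\mathbb R^3$ that vanishes outside $2\mathbb B$, so that $\|f\|_1\le C$. Fix a Schwartz probability density $\kappa$ whose transform is supported in $\frac12\mathbb B$, and let $\kappa_T(\bs v)=T^3\kappa(T\bs v)$. Then $\|f-f*\kappa_T\|_\infty\le C/T$. By Fourier inversion and \eqref{eq:ball},
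\begin{equation*}
\left|\int f*\kappa_T\,d(\mu-\nu)\right|\le C\|f\|_1T^3T^{-4}\le C/T.
\end{equation*}
Kantorovich--Rubinstein duality completes the proof.
\end{proof}

Choose an integer $T=O(1/d)$ for which the bound in Lemma \ref{lem:spheres} is below $d/2$. The pairs of probability measures on $\mathbb B$ with $\mc W_1\ge d/2$ form a weakly compact set. On this set, the function
\begin{equation}
\Gamma(\mu,\nu)=\max_{\tau\in\{1,\dots,T\}}\E_{\bs n}\big|\hat\mu(\tau\bs n)-\hat\nu(\tau\bs n)\big|
\end{equation}
is continuous. Suppose that $\Gamma(\mu,\nu)=0$. For each $\tau\in\{1,\dots,T\}$ and each $\varphi$, the function $\theta\mapsto(\hat\mu-\hat\nu)(\tau\bs n(\theta,\varphi))$ is real-analytic on $\mathbb R$ and, by continuity, vanishes on the support of $P$. This support is infinite and bounded, so the function is identically zero. Lemma \ref{lem:spheres} then gives $\mc W_1<d/2$, a contradiction. Hence $\Gamma\ge\Gamma_0>0$ on this set, where $\Gamma_0$ depends only on $d$ and $P$.

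Finally, let $W\ge2T$. For integers $1\le\tau\le T$,
\begin{equation}
\int_{-\pi}^{\pi}S_\mu(\omega;\bs n)e^{\jmath\tau\omega}\,d\omega=\left(1-\frac\tau W\right)\hat\mu(\tau\bs n),\qquad1-\frac\tau W\ge\frac12.
\end{equation}
Thus $2D\ge\Gamma/2$, and every $d$-separated pair has $D\ge\Gamma_0/4$, whatever its number of primitives. Lemma \ref{lem:test} now gives Theorem \ref{thm:random}.

\end{document}
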